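# Clamping in Rounds: Free Energy Is as Approximable as MAP in Bounded-Order Models with Unary Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimization-based inference tries to turn an algorithm for minimizing an energy into an algorithm for its partition function $\mathcal Z$. We show that this can be done with arbitrarily small loss in the approximation ratio. Fix a number $L$ of labels and any family of non-negative factors of bounded order, hard constraints included, and allow non-negative unary costs. For feasible models built from this family, the free energy $n\log L-\log\mathcal Z$ and the minimum energy have the same threshold of approximability in randomized polynomial time. The reduction uses the optimizer as a black box. It rests on a structural theorem: a constant number of rounds of random clamping brings Perturb-and-MAP within a factor $1-\varepsilon$ of the free energy of every such model. For models of arbitrary order the error is at most $\varepsilon n$, and one MAP call on a constant number of glued copies of the model gives both an estimate and a sample. As examples, we obtain ratio $2+\varepsilon$ for the free energy of ferromagnetic Potts models with fields and of 2-CNF formulas. The latter is optimal under the Unique Games Conjecture unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

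## 1 Introduction

We study distributions $P_F(x)=e^{-F(x)}/\mathcal Z(F)$ over $x\in[L]^n$. The number of labels $L\ge2$ is fixed, and the *energy* $F\colon[L]^n\to\mathbb R\cup\{+\infty\}$ is always assumed to be finite somewhere. Write $U$ for the uniform distribution, $H$ for entropy, and $D(\nu)=n\log L-H(\nu)$. The *free energy* is

$$\Phi(F)=n\log L-\log\mathcal Z(F)=-\log\mathbb E_U e^{-F}=\min_\nu\{\mathbb E_\nu F+D(\nu)\}.\tag{1}$$

For any $\nu$, the expression in braces equals $\Phi(F)+\mathrm{KL}(\nu\|P_F)$. If $F\ge0$, then $\Phi(F)$ and the MAP value $\min F$ are both non-negative, so we can compare the ratios within which they can be approximated.

Much is known about the second of these problems, and methods such as Perturb-and-MAP [2, 3] and L-FIELD [4] were designed to put optimization algorithms to work on the first. Building on [5], Zhao, Djolonga, Tschiatschek and Krause [1] proved that clamping a variable never worsens the L-FIELD bounds of a log-supermodular model, or the Perturb-and-MAP bound of any binary model (see also [6]). The gain can be small, however. On many disjoint copies of a model where the bound is inexact, clamping $k$ variables creates $L^k$ subproblems and leaves the error of all but $k$ copies intact. This raises the question of whether inference is inherently harder to approximate than optimization.

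Earlier work answers parts of this question. Hashing reduces inference to MAP [7], but its parity constraints take the model out of its family. Hazan and Jaakkola [3] express $\log\mathcal Z$ exactly through $n$ nested expectations and optimizations, and Hazan, Maji and Jaakkola [8] derive lower bounds from models with replicated variables. Particular relaxations give guarantees for particular Ising models [9, 10]. When all unary terms are allowed, Chen et al. [11] use the complexity of exact optimization to classify the problem of approximating $\mathcal Z$ within $1+\varepsilon$, which leaves open how well the hard cases can be approximated. Recently, Liu and Yin [12] relaxed the identity of [3] to a concave program over low-degree decision rules, and obtained an $\exp(\widetilde O(n^{1/3}))$-time approximation scheme for binary log-supermodular models. Their concavity is equivalent to log-supermodularity, and so their result does not cover models with NP-hard MAP problems, such as the Potts model with fields.

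We prove that for *every* family of non-negative factors of bounded order, together with unary costs, the two problems have the same approximation threshold (Theorem 3.2). Every constant-factor algorithm for MAP in such a family thus yields an inference algorithm with essentially the same ratio, however it works internally. The idea is to clamp a whole random block of variables at a time, and to sample the branches instead of enumerating them.

## 2 Clamping in Rounds with Perturb-and-MAP

Let $\gamma_i(l)$, for $i\in[n]$ and $l\in[L]$, be independent standard Gumbel variables. We use them as non-negative unary costs

$$c_i(l)=\max_{l'}\gamma_i(l')-\gamma_i(l),\qquad c(x)=\sum_i c_i(x_i).$$

The Gumbel identity [2, 3] states that for every $a\colon[L]\to\mathbb R\cup\{+\infty\}$,

$$\mathbb E\min_l\{c_i(l)+a(l)\}=-\log\Big(\frac1L\sum_l e^{-a(l)}\Big).\tag{2}$$

Let $\pi=(\pi_1,\dots,\pi_n)$ be a uniformly random ordering of the variables, independent of $c$. Cut it into consecutive blocks $B_1,\dots,B_T$ of size $\lceil n/T\rceil$, the last ones possibly smaller or empty. In round $t$ we perturb the variables of $B_t$ and then clamp them. This gives the value

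$$\Phi_\pi(F)=\mathbb E_{c_{B_1}}\min_{x_{B_1}}\cdots\mathbb E_{c_{B_T}}\min_{x_{B_T}}\{F(x)+c(x)\}.\tag{3}$$

For $T=1$, the quantity $n\log L-\Phi_\pi(F)$ is the usual Perturb-and-MAP upper bound on $\log\mathcal Z$. For $T=n$ it is exact [3].

We say that $F$ is *non-negative of order $r$* if it is a sum of factors with values in $[0,+\infty]$, each depending on at most $r$ variables. Neither the weights nor the degrees are restricted.

**Theorem 2.1.** *We always have $\Phi_\pi(F)\le\Phi(F)$. Moreover, let $0<\varepsilon<1$.*

*(a) If $T\ge T_0(L,\varepsilon)$, then $\mathbb E_\pi\Phi_\pi(F)\ge\Phi(F)-\varepsilon n$ for every energy $F$.*

*(b) If $T\ge T_0(L,r,\varepsilon)$, then $\mathbb E_\pi\Phi_\pi(F)\ge(1-\varepsilon)\Phi(F)$ for every $F$ that is non-negative of order $r$.*

All proofs are in the appendix. Part (b) needs the bound on the order. For a single hard parity constraint on $n$ bits, with $T$ dividing $n$, we have $\Phi=\log2$, while the cheapest flip in the last block has expected cost $O(T/n)$.

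**Why few rounds suffice.** The pinning lemma [13, 14] says that revealing random coordinates of a sample makes the others nearly independent. It does not apply here, because the optimizer in (3) sees $\pi$ and may deliberately correlate the variables of each block. We therefore prove a version in which the sample depends on the order. Conditional marginals still form a martingale, so they move little during a typical block. Exploiting the few that do move would require more information than the sample carries.

## 3 Clamping with a Single MAP Call

We replace each expectation in (3) by an average of $N$ samples, as in the scenario trees of stochastic programming [15]. Take the complete $N$-ary tree of depth $T$. Each node at depth $t\ge1$ gets its own copy of the variables in $B_t$. Draw $N$ independent perturbations $c^{t,1},\dots,c^{t,N}$ of $B_t$, and give $c^{t,j}$ to every node at depth $t$ that is a $j$-th child.

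Let $\mathbf x$ assign labels to all these copies. Reading along the path to a leaf $\ell$ gives a configuration $x^\ell\in[L]^n$ and a perturbation $c^\ell$. The *glued energy* is

$$\widehat F(\mathbf x)=N^{-T}\sum_{\ell}\big(F(x^\ell)+c^\ell(x^\ell)\big).\tag{4}$$

It consists of rescaled copies of the factors of $F$ and of non-negative unary costs. **No new kind of interaction is introduced.**

**Theorem 3.1.** *(a) For every $L$ and $\varepsilon>0$ there are constants $T,N$ such that $\mathbb E|\min\widehat F-\Phi(F)|\le\varepsilon n$ for every energy $F$.*

*(b) If $F$ is non-negative of order $r$, $T\ge T_0(L,r,\varepsilon)$ and $N\ge4$, then*
$$\mathbb E|\min\widehat F-\Phi(F)|\le\varepsilon\Phi(F)+O_L(Tn/\sqrt N).$$

Let $\Gamma$ be any set of factors on at most $r$ variables, with values in $\mathbb Q_{\ge0}\cup\{+\infty\}$. A *$\Gamma$-model* is an energy

$$F(x)=\sum_i u_i(x_i)+\sum_j w_jf_j(x_{S_j}),\qquad f_j\in\Gamma,\quad w_j\in\mathbb Q_{>0},\quad u_i\colon[L]\to\mathbb Q_{\ge0},$$

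given by tables and promised to be finite somewhere. An *$\alpha$-estimator* for a quantity $Q$ is a randomized polynomial-time algorithm whose output lies in $[Q,\alpha Q]$ with probability at least $3/4$. Let $\alpha_{\mathrm{MAP}}(\Gamma)$ and $\alpha_\Phi(\Gamma)$ be the infima of the constants $\alpha$ for which $\min F$ and $\Phi(F)$, respectively, have an $\alpha$-estimator on $\Gamma$-models. An empty infimum is $+\infty$.

**Theorem 3.2.** *For all fixed $L,r$ and every such $\Gamma$, we have $\alpha_\Phi(\Gamma)=\alpha_{\mathrm{MAP}}(\Gamma)$. More precisely, an $\alpha$-estimator for either quantity gives an $(\alpha+\varepsilon)$-estimator for the other, for every fixed $\varepsilon>0$.*

A solver that returns assignments also gives a sampler (Algorithm 1 in the appendix). Here the order of the model is unrestricted, at the price of an additive error.

**Theorem 3.3.** *Take $T,N$ from Theorem 3.1(a). Let any solver, possibly randomized, return an assignment $\mathbf x$ for $\widehat F$. Let $\nu$ be the law of $x^\ell$ at a uniformly random leaf, over all the randomness. Then*

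$$\mathbb E_\nu F+D(\nu)\le\mathbb E\widehat F(\mathbf x)+\varepsilon n.\tag{5}$$

*In particular, write $F=u+G$ with $u$ unary, and correspondingly $\widehat F=\widehat u+\widehat G$, with the perturbations included in $\widehat u$. If the solver achieves expected energy at most $\min(\widehat u+\alpha\widehat G)$ on each input, where $\alpha>0$, then*

$$\mathrm{KL}(\nu\|P_F)\le\log\frac{\mathcal Z(u+G)}{\mathcal Z(u+\alpha G)}+2\varepsilon n.\tag{6}$$

A solver that loses a factor $\alpha$ only on the interactions therefore gives a sampler that loses this factor only on their temperature. The further loss is at most $2\varepsilon n$.

## 4 Examples

We combine these theorems with classical approximation algorithms.

– *Potts models.* Let $G(x)=\sum_{ij}w_{ij}[\![x_i\ne x_j]\!]$ with $w_{ij}\ge0$, on any graph, and let $u\ge0$ be any unary costs. The rounding of Kleinberg and Tardos [16] preserves the unary cost of their linear relaxation in expectation and at most doubles its pairwise cost. Hence $\Phi$ has a $(2+\varepsilon)$-estimator. Solving the relaxation with doubled pairwise weights meets the hypothesis of (6) with $\alpha=2$. By (1), $\Phi(u+2G)\le\Phi(F)+\mathbb E_{P_F}G$. So we can sample in polynomial time from a law $\nu$ with
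$$\mathrm{KL}(\nu\|P_F)\le\mathbb E_{P_F}G+2\varepsilon n.$$
For any other fixed metric on the labels, both the approximation algorithms [16] and the hardness results [17] for metric labeling carry over to the free energy.

– *2-CNF formulas.* For a satisfiable formula, viewed as a set of hard constraints, $\Phi$ is minus the logarithm of the fraction of satisfying assignments. Minimum-cost 2-SAT has a 2-approximation [18], so $\Phi$ has a $(2+\varepsilon)$-estimator. This includes $\log(2^n/i(\mathcal H))$, where $i(\mathcal H)$ counts the independent sets of an $n$-vertex graph $\mathcal H$.

– *Monotone $r$-CNF formulas.* After setting to true the variables whose unary costs favor it, MAP is weighted hitting set, which has an $r$-approximation [19]. So $\Phi$ has an $(r+\varepsilon)$-estimator.

The last two ratios are optimal under the Unique Games Conjecture unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even without unary costs. The conjecture makes it NP-hard to approximate the cover number $\tau$ of an $r$-uniform hypergraph within $r-\varepsilon$, for each $r\ge2$ [20]. Replace each of its $n$ vertices by $m=n^2$ variables, and each edge by the $m^r$ corresponding monotone clauses. An assignment is satisfying exactly when the vertices whose variables are all true form a cover. Thus $m\tau-n\le\Phi/\log2\le m\tau$. These formulas have minimum energy zero, so under the same assumptions the unary costs cannot be dropped from Theorem 3.2.

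## 5 Conclusion

A constant number of clamping rounds makes Perturb-and-MAP arbitrarily accurate per variable. For non-negative models of bounded order with unary costs, it also shows that summing over configurations has the same approximation threshold as minimizing over them. These results concern complexity: our bound on $T$ is doubly exponential in a polynomial of $1/\varepsilon$, and Theorem 3.2 uses $n^{O(T)}$ copies. The true number of rounds required remains open.

## 6 Appendix

**Algorithm 1: Clamp-in-Rounds**

**Input:** energy $F$, integers $T,N$, a MAP solver
**Output:** a free energy estimate and a sample

1. Order the variables at random and cut the order into $T$ blocks.
2. Draw $N$ perturbations of each block and form $\widehat F$ as in (4).
3. Run the solver on $\widehat F$ to obtain $\mathbf x$.
4. Return $\widehat F(\mathbf x)$, and $x^\ell$ for a uniformly random leaf $\ell$.

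A *policy* is a configuration $X=X(\pi,c)$ such that $X_{B_t}$ depends only on $\pi$ and the perturbations of $B_1,\dots,B_t$. By backward induction, $\Phi_\pi(F)$ is the minimum of $\mathbb E_c[F(X)+c(X)]$ over policies.

Let $Y_i$ be the almost surely unique label with $c_i(Y_i)=0$, and let $g_i=\min_{l\ne Y_i}c_i(l)$ be the *gap*. The vector $Y$ is uniform, and for $s\ge0$,

$$\Pr[Y_i=l,\ g_i>s]=\frac{e^{-s}}{e^{-s}+L-1}\ge\frac{e^{-s}}L,\qquad\text{so}\qquad\Pr[g_i\le s]\le s.\tag{7}$$

We repeatedly use the Donsker–Varadhan inequality

$$\mathbb E_\mu\phi\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^\phi.\tag{8}$$

It has the following standard consequence (cf. [21]). If $\xi$ takes finitely many values, $\omega$ is jointly distributed with it, and $\omega'$ is an independent copy of $\omega$, then

$$\mathbb E\,\phi(\xi,\omega)\le H(\xi)+\mathbb E_\xi\log\mathbb E_{\omega'}e^{\phi(\xi,\omega')}.\tag{9}$$

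To see this, apply (8) to the law of $\omega$ given $\xi$, and use $I(\xi;\omega)\le H(\xi)$.

### 6.1 An Entropy Bound for Policies

Both parts of Theorem 2.1 follow from one lemma. We identify a partial assignment $\xi\in([L]\cup\{*\})^n$ with its subcube, and write $|\xi|$ for the number of assigned coordinates.

**Lemma 6.1.** *For every $L$ and $\delta>0$, the following holds for all $n$ once $T$ is large enough in terms of $L$ and $\delta$. Fix a partition of $[L]^n$ into subcubes. Let $X$ be a policy and $\xi$ the subcube containing $X$. Put $K=\mathbb E|\xi|$ and $C=\mathbb E\,c(X)$. Then*

$$0\le K\log L-H(\xi)\le(1+\delta)C+\delta K.$$

*Proof.* The middle expression is the divergence of the law of $\xi$ from the probability distribution $L^{-|\xi|}$, which proves the first inequality. For the second we use parameters $\zeta,\eta\in(0,1)$ and $M\ge2$, chosen at the end.

**Step 1: a noisy version of the policy.** Undo the cheap deviations from $Y$: set $X'_i=X_i$ if $c_i(X_i)>\eta$, and $X'_i=Y_i$ otherwise. Then $X'$ is a policy with $c_i(X'_i)\le c_i(X_i)$, and it differs from $Y$ in at most $c(X)/\eta$ coordinates. Obtain $W$ from $X'$ by replacing each coordinate, independently with probability $\zeta$, by a fresh uniform label.

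Let $f_\pi$ be the density of $W$ given $\pi$, with respect to $U$. We claim that

$$\Lambda:=\mathbb E\log f_\pi(W)\le\frac{\log(L/\zeta)}{\eta}\,C.\tag{10}$$

The argument follows [22]. Changing one coordinate changes $f_\pi$ by a factor of at most $L/\zeta$. Apply the same replacements to $Y$ to obtain $W^0$. This vector is uniform given $\pi$, so $\mathbb E\log f_\pi(W^0)\le0$ by Jensen's inequality. It differs from $W$ in at most $C/\eta$ coordinates in expectation, and (10) follows.

**Step 2: predicting one coordinate at a time.** Let $\bar p$ be the uniform vector on $[L]$. Define $q_i=\bar p$ if $\xi_i=*$, and $q_i(l)=(1-\zeta)[\![l=\xi_i]\!]+\zeta/L$ otherwise. In the second case, denote the entropy of $q_i$ by $h(\zeta)$. Set

$$\mathcal G_k=\sigma(\pi_j,W_{\pi_j}:j\le k),\qquad p_{k,i}=\mathbb E[q_i\mid\mathcal G_k].$$

For each $i$, the vectors $p_{k,i}$ form a martingale with all entries at least $\zeta/L$.

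Apply (8) to the laws of $\xi$ given $\mathcal G_k$ and given $\mathcal G_{k-1}$. As the test function use $\log q_i(l)$, with $(i,l)$ fixed at the observed value of $(\pi_k,W_{\pi_k})$. Averaging gives

$$I(\xi;\pi_k,W_{\pi_k}\mid\mathcal G_{k-1})\ge\mathbb E\log q_{\pi_k}(W_{\pi_k})-\mathbb E\log p_{k-1,\pi_k}(W_{\pi_k}).$$

Sum over $k\le n_0:=n-\lfloor\eta n\rfloor$. The chain rule yields $H(\xi)\ge A-B$, where

$$A=\sum_{k\le n_0}\mathbb E\log\big(Lq_{\pi_k}(W_{\pi_k})\big),\qquad B=\sum_{k\le n_0}\mathbb E\log\big(Lp_{k-1,\pi_k}(W_{\pi_k})\big).$$

**Step 3: a lower bound on $A$.** Let $\mathcal E$ consist of the variables that come after position $n_0$ or have $g_i\le\eta$. By (7) and the independence of $\pi$ and $c$, we have $\Pr[J\subseteq\mathcal E]\le(2\eta)^{|J|}$ for every fixed set $J$. Hence, for every fixed set $S$,

$$\mathbb E\,\eta^{-|S\cap\mathcal E|}=\sum_{J\subseteq S}(\eta^{-1}-1)^{|J|}\Pr[J\subseteq\mathcal E]\le3^{|S|}.$$

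Let $K_{\mathcal E}$ be the expected number of variables in $\mathcal E$ that $\xi$ assigns. From (9) and $H(\xi)\le K\log L$ we get $K_{\mathcal E}\log(1/\eta)\le K\log(3L)$.

Now condition on $(\pi,c)$. An unassigned variable contributes zero to $A$. An assigned variable outside $\mathcal E$ has $X'_i=X_i=\xi_i$ and contributes $\log L-h(\zeta)$. An assigned variable in $\mathcal E$ contributes at least $\log\zeta$. Therefore

$$A\ge K\Big(\log L-h(\zeta)-\frac{\log(L/\zeta)\log(3L)}{\log(1/\eta)}\Big).\tag{11}$$

**Step 4: predictions made at the start of a block.** Let $s(k)$ be the number of positions in the blocks before the one containing position $k$. Define

$$B_0=\sum_{k\le n_0}\mathbb E\log\big(Lp_{s(k),\pi_k}(W_{\pi_k})\big).$$

Condition on $\pi$, and write $i=\pi_k$ and $p=p_{s(k),i}$. Since $X'$ is a policy, $p$ is independent of $c_i$ and of the replacement noise at $i$. Applying (2) with $a(l)=-\log(Lp(l))$ gives $\mathbb E\log(Lp(X'_i))\le\mathbb Ec_i(X'_i)$. Also, the average of $\log(Lp(l))$ over a uniform label is at most zero. Thus

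$$\mathbb E\log(Lp(W_i))\le(1-\zeta)\,\mathbb Ec_i(X'_i)\le\mathbb Ec_i(X_i).$$

Summing over $k$ gives $B_0\le C$.

**Step 5: the cost of not updating within a block.** Let $R_k=[n]\setminus\{\pi_1,\dots,\pi_{k-1}\}$. Let $\Lambda_k$ be the expected divergence of the law of $(\pi_k,W_{\pi_k})$ given $\mathcal G_{k-1}$ from the uniform law on $R_k\times[L]$. Since $\pi$ is uniform, the chain rule gives $\sum_k\Lambda_k=\Lambda$. Put $\psi(a,b)=\frac1L\sum_l(a_l/b_l)^M-1$. By (8) and $\log y\le y-1$,

$$M(B-B_0)\le\Lambda+\sum_{k\le n_0}\mathbb E\,\frac1{|R_k|}\sum_{i\in R_k}\psi(p_{k-1,i},p_{s(k),i}).\tag{12}$$

Let $a,b$ be probability vectors with entries at least $\zeta/L$. The linear term of $\psi(\cdot,b)$ at $b$ is

$$\frac ML\sum_l\frac{a_l-b_l}{b_l}=M\sum_l\frac{(a_l-b_l)(\bar p_l-b_l)}{b_l}.$$

Taylor's theorem therefore gives a constant $a_1=a_1(L,\zeta,M)$ such that, in the Euclidean norm,

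$$\psi(a,b)\le a_1\big(\|a-b\|^2+\|a-b\|\,\|b-\bar p\|\big).\tag{13}$$

Let $v_k=\sum_i\mathbb E\|p_{k,i}-\bar p\|^2$. This sequence is non-decreasing and at most $\sum_i\mathbb E\|q_i-\bar p\|^2\le K$. By orthogonality of martingale increments,

$$\sum_{k=1}^n\sum_{i=1}^n\mathbb E\|p_{k-1,i}-p_{s(k),i}\|^2=\sum_{k=1}^n(v_{k-1}-v_{s(k)})\le\frac{nK}T.$$

For the last step, each block has at most $\lceil n/T\rceil-1\le n/T$ non-zero terms, each bounded by the increase of $v$ over that block. We also have $\sum_kv_{s(k)}\le nK$, and $|R_k|>\eta n$ for $k\le n_0$. Insert (13) into (12), extend the sums to all $k$ and $i$, and use Cauchy–Schwarz and (10):

$$B-B_0\le\frac{\log(L/\zeta)}{\eta M}\,C+\frac{2a_1}{\eta M\sqrt T}\,K.\tag{14}$$

**Step 6: the parameters.** Choose $\zeta$ so that $h(\zeta)\le\delta/3$. Then choose $\eta$ so that the fraction in (11) is at most $\delta/3$. Next choose $M$ so that the coefficient of $C$ in (14) is at most $\delta$. Finally take $T$ large enough that the coefficient of $K$ in (14) is at most $\delta/3$. The lemma follows from $H(\xi)\ge A-B$, (11), $B_0\le C$ and (14). □

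### 6.2 Proof of Theorem 2.1

*Proof.* Applying (2) $n$ times shows that perturbing and clamping one variable at a time, in the order $\pi$, has optimal value $\Phi(F)$. The optimal rule for doing so is a policy, so $\Phi_\pi(F)\le\Phi(F)$.

For the lower bounds let $X$ be an optimal policy, and write $V(F)=\mathbb E_\pi\Phi_\pi(F)=\mathbb EF(X)+C$.

**Part (a).** Let $\nu$ be the law of $X$. Lemma 6.1, for the partition into single points, gives $D(\nu)\le(1+\delta)C+\delta n$. Since $D(\nu)\le n\log L$, this implies $D(\nu)\le C+\delta(1+\log L)n$. By (1), $\Phi(F)\le V(F)+\delta(1+\log L)n$. Take $\delta=\varepsilon/(1+\log L)$.

**Part (b), with no small weights.** Expanding the tables of the factors writes $F$ as a sum of *terms* $w[\![x_S=z]\!]$, with $|S|\le r$ and $w\in(0,+\infty]$. Put $\theta=\varepsilon/2$, and assume first that every weight is at least $\theta$.

We read a configuration in $r$ phases, using the classical device of maximal disjoint families (cf. [23]). A term is *live* if it agrees with the values read so far and has an unread variable. In each phase we choose, by a fixed rule, a maximal family of live terms with pairwise disjoint sets of unread variables, and we read all those variables. By maximality, every live term loses an unread variable in each phase. After $r$ phases no term is live. The possible outcomes thus partition $[L]^n$ into subcubes on which $F$ is constant.

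Run this procedure on $X$. Let $\xi^j$ be the partial assignment after phase $j$, and put $K_j=\mathbb E|\xi^j|$. As in Lemma 6.1, $H(\xi^j)\le K_j\log L$. The family chosen in phase $j$ is determined by $\xi^{j-1}$. Denote its size by $m_j$.

Call a term of this family *forced* if each of its unread variables $i$ has $Y_i=z_i$ and $g_i>1$, and let $b_j$ count the forced terms. For each forced term, $X$ either pays its weight or pays a perturbation cost greater than $1$ on one of its unread variables. These variable sets are disjoint and all costs are non-negative, so $\theta\,\mathbb Eb_j\le V(F)$.

For a fixed value of $\xi^{j-1}$ and fresh perturbations, the terms are forced independently. By (7), each is forced with probability at least $\kappa=(eL)^{-r}$. The expectation of $e^{-b_j}$ is then at most $e^{-\kappa m_j/2}$, and (9) gives

$$\frac\kappa2\,\mathbb Em_j\le\mathbb Eb_j+H(\xi^{j-1})\le\frac{V(F)}\theta+K_{j-1}\log L.$$

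Since $K_0=0$ and $K_j\le K_{j-1}+r\,\mathbb Em_j$, induction yields $K_r\le a_2V(F)/\theta$ for a constant $a_2=a_2(L,r)$.

Let $\nu$ be the law of a uniform point of the subcube $\xi^r$. Then $\mathbb E_\nu F=\mathbb EF(X)$ and, since the subcubes are disjoint, $D(\nu)=K_r\log L-H(\xi^r)$. By (1) and Lemma 6.1,

$$\Phi(F)\le\mathbb EF(X)+(1+\delta)C+\delta K_r\le(1+\delta+\delta a_2/\theta)\,V(F).$$

Choosing $\delta(1+a_2/\theta)\le\theta$ gives $V(F)\ge(1-\theta)\Phi(F)$.

**Part (b), in general.** Independently for each term of weight $w<\theta$, raise its weight to $\theta$ with probability $w/\theta$ and delete it otherwise. The resulting energy $\widetilde F$ has no small weights, is finite exactly where $F$ is, and has mean $F$. Using the optimal policy of $F$ for $\widetilde F$ shows that $V(F)\ge\mathbb EV(\widetilde F)$.

Since $1-\frac w\theta(1-e^{-\theta})\le e^{-(1-\theta)w}$, we have $\mathbb Ee^{-\widetilde F(x)}\le e^{-(1-\theta)F(x)}$ for every $x$. Two applications of Jensen's inequality give

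$$\mathbb E\Phi(\widetilde F)\ge-\log\mathbb E_Ue^{-(1-\theta)F}\ge(1-\theta)\Phi(F).$$

Hence $V(F)\ge(1-\theta)^2\Phi(F)\ge(1-\varepsilon)\Phi(F)$. □

### 6.3 Proof of Theorem 3.1

*Proof.* Because $\Phi_\pi\le\Phi$, Theorem 2.1 bounds $\mathbb E|\Phi_\pi-\Phi|$. Both parts therefore follow once we show, for each $\pi$ and $N\ge4$, that

$$\mathbb E|\min\widehat F-\Phi_\pi(F)|=O_L(Tn/\sqrt N).\tag{15}$$

Put $Q_T=\widehat Q_T=F$. For an assignment $y$ of the first $t-1$ blocks, and $z$ ranging over the assignments of $B_t$, define

$$Q_{t-1}(y)=\mathbb E\min_z\{c(z)+Q_t(y,z)\},\qquad\widehat Q_{t-1}(y)=\frac1N\sum_{j=1}^N\min_z\{c^{t,j}(z)+\widehat Q_t(y,z)\}.$$

Then $Q_0=\Phi_\pi(F)$. Also $\widehat Q_0=\min\widehat F$, since the subtrees below a node decouple once the node and its ancestors are assigned. Both functions are finite exactly when $y$ extends to a configuration of finite energy.

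For such $y$, set $\phi_y(c)=\min_z\{c(z)+Q_t(y,z)\}$ and

$$\Delta_t=\max_y\Big|\frac1N\sum_j\phi_y(c^{t,j})-\mathbb E\phi_y(c)\Big|.$$

Backward induction gives $|\widehat Q_0-Q_0|\le\sum_t\Delta_t$.

Let $\rho_i=\max_lc_i(l)$. A difference of two Gumbel variables is logistic, so $\Pr[\rho_i>s]\le L^2e^{-s}$. Reveal the vectors $c_i$ one at a time. The corresponding martingale differences $d_i$ of $\phi_y$ satisfy $|d_i|\le\rho_i+\mathbb E\rho_i$. Hence there is a constant $a_3=a_3(L)$ such that the conditional mean of $e^{sd_i}$ is at most $e^{a_3s^2}$ for $|s|\le1/2$. There are at most $L^n$ choices of $y$, so for $0<s\le1/2$,

$$sN\,\mathbb E\Delta_t\le\log\mathbb Ee^{sN\Delta_t}\le\log(2L^n)+a_3s^2Nn.$$

Taking $s=N^{-1/2}$ proves (15). □

In an implementation, each entry of each perturbation is replaced by a non-negative rational with expected error at most $N^{-1/2}$. The expected maximum change in $\widehat F$ is then at most $Ln/\sqrt N$, so (15) and Theorem 3.1 remain valid.

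### 6.4 Proof of Theorem 3.2

*Proof.* **From MAP to free energy.** Fix a small rational $\delta>0$. Expand $F$ into terms as in §6.2, and let $w^*$ be the sum of their weights.

If $w^*\le\delta$, then $0\le F\le\delta$ and $e^{-F}\le1-(1-\delta)F$. Consequently

$$(1-\delta)\,\mathbb E_UF\le\Phi(F)\le\mathbb E_UF,\tag{16}$$

and we output $\mathbb E_UF$, which can be computed from the tables.

If $w^*>\delta$, decreasing the weights until they sum to $\delta$ can only decrease $\Phi$. So (16) gives $\Phi(F)\ge(1-\delta)\delta L^{-r}$. By Theorem 3.1(b), a constant $T$ and some $N=O(n^2)$ ensure that $\mathbb E|\min\widehat F-\Phi(F)|\le\delta\Phi(F)/10$. By Markov's inequality, $|\min\widehat F-\Phi(F)|\le\delta\Phi(F)$ with probability at least $9/10$.

The energy $\widehat F$ is a feasible $\Gamma$-model of polynomial size. Run the $\alpha$-estimator on it, raising its success probability to $9/10$ by taking a median, and divide the result by $1-\delta$. With probability at least $4/5$, the output lies between $\Phi(F)$ and $\alpha\frac{1+\delta}{1-\delta}\Phi(F)$. For small enough $\delta$, the ratio is at most $\alpha+\varepsilon$ in both cases.

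**From free energy to MAP.** Assume $\varepsilon<1$. Let $d$ be a common denominator of the finite term weights, so that $\min F$ is zero or at least $1/d$. For $\beta>0$,

$$\min F\le\Phi(\beta F)/\beta\le\min F+(n\log L)/\beta.$$

Take an integer $\beta\ge\alpha dn\log L/\varepsilon$ of polynomial bit length. Estimate $\Phi(\beta F)$ and divide by $\beta$. With probability at least $3/4$, the result lies between $\min F$ and $\alpha\min F+\varepsilon/d$. Output zero if it is less than $1/d$, and output it unchanged otherwise. This is an $(\alpha+\varepsilon)$-estimator. □

### 6.5 Proof of Theorem 3.3

*Proof.* Put $C=\mathbb E\,c^\ell(x^\ell)$, so that $\mathbb E\widehat F(\mathbf x)=\mathbb E_\nu F+C$. Consider the deterministic energy $F'(x)=-\log(L^n\nu(x))$. It satisfies $\Phi(F')=0$ and $\mathbb E_\nu F'=-D(\nu)$. Form $\widehat{F'}$ using the same order and perturbations as for $\widehat F$. Theorem 3.1(a) holds for every energy, so

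$$-\varepsilon n\le\mathbb E\min\widehat{F'}\le\mathbb E\widehat{F'}(\mathbf x)=C-D(\nu).$$

This proves (5).

For (6), note that $\widehat u+\alpha\widehat G$ is the glued energy of $u+\alpha G$. The hypothesis on the solver and Theorem 3.1(a) give $\mathbb E\widehat F(\mathbf x)\le\Phi(u+\alpha G)+\varepsilon n$. Insert this into (5) and subtract $\Phi(F)$ from both sides. □
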